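\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\begin{frontmatter}

\title{Maximum Entropy of Sums of Independent Random Variables
within a Residue Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let \(S_n\) be a sum of \(n\) independent random variables with values in
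\(\{0,\ldots,r\}\). For \(r=2\), Kova\v{c}evi\'c found the maximum of \(H(S_n)\)
by proving binomial bounds on the entropy within each residue class modulo \(r\).
We determine how far such bounds extend to larger alphabets.
As \(n\to\infty\), uniformly in \(r\ge2\) and \(j\), the supremum of
\(H(S_n\mid S_n\equiv j \bmod r)\) over the laws of the summands is shown to be
\[
H(B_n)+C\big(\min\{r,n\}/\sqrt n\big)+o(1),
\]
where \(B_n\sim\Bin(n,1/2)\) and \(C(A)\) is the capacity of the Gaussian channel
with unit noise variance and input amplitude at most \(A\).
The bound \(H(B_n)\) is therefore valid up to a vanishing error exactly when
\(r=o(\sqrt n)\). For every fixed \(r\ge3\) and all large \(n\), it is exceeded
by an amount of order \(r^2/n\).
The lower bounds come from an explicit construction. The upper bounds rest on a
sharp inequality for product measures conditioned on a congruence, which takes
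the place of the Hermite--Biehler theorem.
\end{abstract}

\begin{keyword}
Maximum entropy \sep sums of random variables \sep residue classes \sep
Shepp--Olkin theorem \sep amplitude-constrained Gaussian channel
\MSC[2020] 94A17 \sep 60C05 \sep 60F05 \sep 60G50
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

How much entropy a sum of independent bounded random variables can have is a
basic extremal question, and it has been answered exactly in only a few cases.
Suppose that \(X_1,\ldots,X_n\) are independent with values in
\(\{0,\ldots,r\}\), and divide their sum by \(r\) with remainder:
\begin{equation}
\label{eq:KJ}
S_n=X_1+\cdots+X_n=rK+J,\qquad J\in\{0,\ldots,r-1\}.
\end{equation}
When \(r=1\), the largest value of \(H(S_n)\) is \(H(B_n)\), where
\(B_m\sim\Bin(m,1/2)\) \citep{shepp+olkin,mateev}.
For general \(r\), \citet{kovacevic} conjectured that some maximizer has \(n-1\)
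summands uniform on \(\{0,r\}\), and proposed to bound the entropy separately in
each residue class. The quantity that this method has to control is
\begin{equation}
\label{eq:M}
M_j(n,r)=\sup H(K\mid J=j),
\end{equation}
the supremum being over all laws of the summands with \(\Prob(J=j)>0\).

The method has succeeded for \(n=2\) \citep{kovacevic} and, recently, for
\(r=2\) and all \(n\) \citep{kovacevic2}. In both cases the conditional laws of
\(K\) are ultra-log-concave, and a theorem of \citet{yu} gives
\begin{equation}
\label{eq:known}
M_0(n,r)=H(B_n),\qquad M_j(n,r)=H(B_{n-1})\quad(j\ne0).
\end{equation}
\citet{kovacevic2} also showed by an example that ultra-log-concavity is lost at
\(n=r=3\). That example does not violate \eqref{eq:known}, which would imply
the conjecture if it held in general. We know of no earlier results on
\(M_j(n,r)\) for \(n,r\ge3\).

In this paper we find \(M_j(n,r)\) asymptotically, for all alphabets at once.
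The answer involves the capacity of the amplitude-constrained Gaussian channel
\citep{smith},
\begin{equation}
\label{eq:C}
C(A)=\max_{Y:\,|Y|\le A} I(Y;Y+Z),
\end{equation}
where \(Z\) is standard normal and independent of \(Y\). We prove that
\begin{equation}
\label{eq:main-intro}
M_j(n,r)=H(B_n)+C\bigg(\frac{\min\{r,n\}}{\sqrt n}\bigg)+o(1)
\end{equation}
as \(n\to\infty\), uniformly in \(r\ge2\) and \(j\).
Thus the maximum stays near the binomial value \(\frac12\log n+O(1)\) until
\(r\) reaches the order \(\sqrt n\), and then grows to \(\log n+o(1)\) at
\(r=n\). For \(3\le r=o(\sqrt n)\) we show that \(M_j(n,r)-H(B_n)\) is positive
and of order \(r^2/n\), so that \eqref{eq:known} does not extend to any alphabet
beyond the ternary one. The conjecture on \(H(S_n)\) is neither proved nor
disproved here.

The lower bounds use \(\min\{r,n\}\) of the summands to produce, after
conditioning, an arbitrary law on that many consecutive integers. This law acts
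as the channel input, and the other summands supply binomial noise.
The upper bounds are harder because \(\Prob(J=j)\) may be arbitrarily small, so
that an approximation to the unconditioned law says nothing about the conditioned
one. Our main tool is that conditioning on a congruence modulo \(q\), however
unlikely, moves the mean of a sum of independent \([0,1]\)-valued terms by at
most \(q-1\).

Section~\ref{sec:prelim} collects known facts about entropy and about \(C(A)\).
Section~\ref{sec:residue} gives the construction and the inequalities for
conditioned product measures.
Section~\ref{sec:limit} describes the limit laws when \(r\) is of order
\(\sqrt n\), and bounds their entropies.
The main results are stated and proved in Section~\ref{sec:main}, and
Section~\ref{sec:remarks} discusses what they mean for the conjecture.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural and \(r\ge2\) throughout. We write \(h\) for differential
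entropy, with \(h=-\infty\) when there is no density, and \(Z\) for a standard
normal variable independent of everything else.

By \citet[Corollary 1]{adell} and Stirling's formula,
\begin{equation}
\label{eq:binomial}
H(B_m)=\tfrac12\log(\pi e m/2)+O(m^{-2}).
\end{equation}
From \citet{cover+thomas} we take the entropy power inequality and the bound
\begin{equation}
\label{eq:variance-entropy}
H(K)\le\tfrac12\log\big(2\pi e(\Var K+\tfrac1{12})\big)
\end{equation}
for integer-valued \(K\).
Relative entropy, and hence mutual information, is lower semicontinuous under
weak convergence. Since \(\log2+\E|V|-h(V)\) is the relative entropy of \(V\)
with respect to the Laplace law, \(h\) is upper semicontinuous along weakly
convergent sequences with bounded second moments.

Two results on the capacity \eqref{eq:C} are needed. The first is due to
\citet{smith}; see also \citet[Lemma 1]{dytso}. The second is due to
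\citet{mckellips}; see also \citet[Section III]{thangaraj}.

\begin{theorem}[Smith]
\label{thm:smith}
The maximum in \eqref{eq:C} is attained by a symmetric \(Y\). If \(f\) is the
density of \(Y+Z\), then \(\E[-\log f(y+Z)]\le h(Y+Z)\) for all \(|y|\le A\).
\end{theorem}

\begin{theorem}[McKellips]
\label{thm:mckellips}
For all \(A\ge0\), \(C(A)\le\log\big(1+2A/\sqrt{2\pi e}\big)\).
\end{theorem}

For \(t>0\) put \(\cN(t)=t\exp\big(2C(1/(2\sqrt t))\big)\). By scaling,
\begin{equation}
\label{eq:N}
\max_{Y:\,|Y|\le1/2}h(Y+\sqrt t\,Z)=\tfrac12\log\big(2\pi e\,\cN(t)\big).
\end{equation}

\begin{corollary}
\label{cor:N}
For all \(t,u>0\),
\begin{gather}
\label{eq:epi}
\cN(t+u)\ge\cN(t)+u,\\
\label{eq:N-bounds}
t\cdot4^{\,1-\exp(-1/(8t))}\le\cN(t)\le\big(\sqrt t+1/\sqrt{2\pi e}\big)^2 .
\end{gather}
The function \(C\) is continuous on \([0,\infty)\), and
\(C(A)=\log(2A/\sqrt{2\pi e})+o(1)\) as \(A\to\infty\).
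\end{corollary}

\begin{proof}
The entropy power inequality gives \eqref{eq:epi}, and
Theorem~\ref{thm:mckellips} gives the upper bound in \eqref{eq:N-bounds}.
For the lower bound take \(Y\) uniform on \(\{-A,A\}\). The entropy of a
Bernoulli\((p)\) variable is at most \(2\sqrt{p(1-p)}\log2\). Applied to the
posterior law of \(Y\), this gives \(H(Y\mid Y+Z)\le e^{-A^2/2}\log2\), so
\(C(A)\ge(1-e^{-A^2/2})\log2\).

Both \(C\) and \(\cN\) are nondecreasing, so
\(C(A)\le C(\lambda A)\le C(A)+\log\lambda\) for \(\lambda\ge1\). This gives
continuity at \(A>0\). The remaining claims follow from
Theorem~\ref{thm:mckellips} and the bound \(C(A)\ge\log(2A/\sqrt{2\pi e})\) given
by a uniform input.
\end{proof}

\section{Residue-conditioned laws}
\label{sec:residue}

All our lower bounds come from the following construction.

\begin{proposition}
\label{prop:construction}
Let \(1\le\rho\le\min\{r,n\}\) and \(0\le j<r\), and let \(Y\) be any random
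variable with values in \(\{0,\ldots,\rho-1\}\). The summands in \eqref{eq:KJ}
can be chosen so that, given \(J=j\), the variable \(K\) is distributed as
\(Y+B_{n-\rho}\), with the two terms independent.
\end{proposition}

\begin{proof}
Write \(j=a+b\) with integers \(0\le a\le\rho-1\) and \(0\le b\le r-\rho+1\).
Let \(\varepsilon_i\) be independent fair bits, and let \(Y'\) be independent of
them with \(\Prob(Y'=k)\) proportional to \(\Prob(Y=k)/\binom{\rho-1}{k}\). Set
\begin{equation}
X_i=\begin{cases}
(r-1)\varepsilon_i+\mathbf 1\{i\le a\},& i<\rho,\\
b+Y',& i=\rho,\\
r\varepsilon_i,& i>\rho.
\end{cases}
\end{equation}
These variables take values in \(\{0,\ldots,r\}\). With
\(B'=\sum_{i<\rho}\varepsilon_i\) and \(B''=\sum_{i>\rho}\varepsilon_i\),
\begin{equation}
S_n=j+r(B'+B'')+(Y'-B').
\end{equation}
Since \(|Y'-B'|<r\), the event \(J=j\) is the event \(Y'=B'\). Given this event,
\(K=B'+B''\), the variable \(B'\) has the law of \(Y\), and \(B''\) is still
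binomial and independent of \(B'\).
\end{proof}

\begin{example}
\textnormal{
If \(r\ge n\), then every law on \(\{0,\ldots,n-1\}\) is a conditional law of
\(K\). For \(j\ne0\) no other values of \(K\) are possible, so
\(M_j(n,r)=\log n\). In the case \(n=r=3\), take \(X_1,X_2\) uniform on
\(\{0,2\}\), and let \(X_3\) equal \(1,2,3\) with probabilities
\(\frac25,\frac15,\frac25\). Then \(S_3\) equals each of \(1,4,7\) with
probability \(\frac1{10}\), and \(H(K\mid J=1)=\log3>H(B_2)\).}
\end{example}

For the upper bounds we work more generally. Let \(\xi_1,\ldots,\xi_n\) be
independent and finite-valued, and let \(g_1,\ldots,g_n\) be functions with
values in \(\Z_q\). A \emph{congruence modulo \(q\)} is an event
\(\Omega_c=\{\sum_i g_i(\xi_i)=c\}\) of positive probability.
An \emph{additive statistic} is a sum \(F=\sum_i f_i(\xi_i)\) in which each
\(f_i\) takes values in some interval of length one.
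For instance, \(\{J=j\}\) is a congruence modulo \(r\), and \(S_n/r\) is an
additive statistic.

Any \(q\) elements of \(\Z_q\) contain a nonempty subfamily with sum zero, so a
congruence can always be enforced by changing at most \(q-1\) coordinates.
The next lemma says that conditioning has no greater effect on means.
Its form was suggested by the steepest increase property of phase-type densities
\citep{ocinneide,yao}, which we do not use.

\begin{lemma}
\label{lem:mean}
For every additive statistic \(F\) and every congruence \(\Omega_c\) modulo \(q\),
\begin{equation}
\label{eq:mean}
\big|\E[F\mid\Omega_c]-\E F\big|\le\alpha(q-1)
\end{equation}
with \(\alpha=1\). If every \(\xi_i\) takes two values, each with probability at
most \(\alpha<1\), then \eqref{eq:mean} holds with this \(\alpha\).
\end{lemma}

\begin{proof}
Assume that \(\E f_i(\xi_i)=0\) for all \(i\). For \(c\in\Z_q\), let \(u(c)\) be
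the probability that \(\sum_ig_i(\xi_i)=c\), and let \(w(c)\) be the integral of
\(F\) over this event. Put \(\Phi(y)=\sum_{l\in\Z_q}\min\{y,u(l)\}\).
We prove by induction on \(n\) that
\begin{equation}
\label{eq:potential}
w(c)\le\alpha\big(\Phi(u(c))-u(c)\big)\qquad\text{for all }c.
\end{equation}
The right-hand side is at most \(\alpha(q-1)u(c)\), so \eqref{eq:potential},
applied to \(F\) and \(-F\), proves the lemma. The case \(n=0\) is trivial.

Add one variable, with increments \(f=f_{n+1}(\xi_{n+1})\) and
\(g=g_{n+1}(\xi_{n+1})\), and mark the new quantities by \(+\).
Put \(U_l=u(l-g)\), so that \(u^+(l)=\E U_l\). Fix \(c\), and let
\begin{equation}
y=\E U_c,\qquad \delta=\E(U_c-y)_+=\E(y-U_c)_+ .
\end{equation}
Since \(\E[fU_c]=\E[(f-\min f)(U_c-y)]\le\delta\), the induction hypothesis gives
\begin{equation}
w^+(c)=\E w(c-g)+\E[fU_c]\le\alpha\big(\E\Phi(U_c)-y\big)+\delta .
\end{equation}
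It suffices to show that \(\Phi^+(y)-\E\Phi(U_c)\ge\delta/\alpha\).
The numbers \(U_l\) are a permutation of the numbers \(u(l)\), so this difference
equals \(\sum_l(a_l+b_l)\), where
\begin{equation}
\begin{aligned}
a_l&=\min\{y,\E U_l\}-\E\min\{y,U_l\},\\
b_l&=\min\{y,u(l)\}-\E\min\{U_c,u(l)\}.
\end{aligned}
\end{equation}
All these terms are nonnegative by Jensen's inequality, and \(a_c=\delta\).
This settles the case \(\alpha=1\).

In the two-valued case we may assume \(\delta>0\). Then \(g\) takes values
\(g',g''\) with probabilities \(1-p,p\), where \(u(c-g')<y<u(c-g'')\).
The sets \(\{l:u(l-g')>y\}\) and \(\{l:u(l-g'')>y\}\) have the same size, and
\(c\) belongs only to the second. So some \(l\ne c\) belongs only to the first.
Put \(d'=u(l-g')-y>0\) and \(d''=y-u(l-g'')\ge0\). From the definitions,
\begin{equation}
a_l=\min\{(1-p)d',\,pd''\},\quad
b_{l-g'}\ge\delta-pd',\quad
b_{l-g''}\ge\delta-(1-p)d''.
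\end{equation}
The number \(\lambda=(1-\alpha)/\alpha\) is at most each of \(1\), \(p/(1-p)\)
and \((1-p)/p\). Hence \(a_l+b_{l-g'}\ge\lambda\delta\) or
\(a_l+b_{l-g''}\ge\lambda\delta\), according to which term attains the minimum.
Adding \(a_c\) gives \((1+\lambda)\delta=\delta/\alpha\).
\end{proof}

\begin{proposition}
\label{prop:conditioning}
Let \(F\) be an additive statistic, and let \(\Omega=\Omega_c\) and
\(\Omega_{c'}\) be congruences modulo \(q\) defined by the same functions \(g_i\).
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item \(\big|\E[F\mid\Omega_c]-\E[F\mid\Omega_{c'}]\big|\le q-1\).
\item \(\E[e^{\theta F}\mid\Omega]\le e^{(q-1)|\theta|}\,\E e^{\theta F}\) for all
real \(\theta\).
\item \(\Var(F\mid\Omega)\le\sum_i\Var(f_i(\xi_i)\mid\Omega)+(q-1)^2
\le n/4+(q-1)^2\).
\item Take two independent samples of \((\xi_1,\ldots,\xi_n)\) conditioned on
\(\Omega\). Let \(F,F'\) be the values of the statistic, and let \(\Delta\) be the
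number of coordinates in which the samples differ. For \(\theta,x>0\),
\[
\E e^{\theta(F-F')}\le e^{q\theta+(n+q)\theta^2/2},\qquad
\Prob(|F-F'|>q+x)\le\frac{2(\E\Delta+q)}{x^2}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take two independent unconditioned samples \(\xi,\xi'\), and reveal the
unordered pairs \(\{\xi_i,\xi_i'\}\). The orders of the \(\Delta\) pairs with
distinct entries are described by independent fair signs \(\varepsilon_i\), and
\(F-F'=\sum_i\varepsilon_iv_i\) with \(|v_i|\le1\).
The pairs determine \(\sum_i(g_i(\xi_i)+g_i(\xi_i'))\). So, given the pairs,
requiring \(\Omega_c\) for \(\xi\) and \(\Omega_{c'}\) for \(\xi'\) is either
impossible or a single congruence on the signs. Apply Lemma~\ref{lem:mean} to
\((F-F')/2\) with \(\alpha=1/2\), and average over the pairs.

(b) Tilting by \(e^{\theta F}\) preserves independence. The derivative of
\(\log\E[e^{\theta F}\mid\Omega]-\log\E e^{\theta F}\) is the difference of the
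conditional and unconditional tilted means, which Lemma~\ref{lem:mean} bounds.

(c) For \(I\subseteq\{1,\ldots,n\}\) let \(F_I=\sum_{i\in I}f_i(\xi_i)\).
Given \(\Omega\) and the value of \(\sum_{i\in I}g_i(\xi_i)\), the variables
\(F_I\) and \(F_{I^c}\) are independent. By (a), each of their conditional means
ranges within an interval of length \(q-1\). Therefore
\(\Cov(F_I,F_{I^c}\mid\Omega)\le(q-1)^2/4\). The average of the left-hand side
over all \(I\) is \(\frac14\sum_{i\ne k}\Cov(f_i(\xi_i),f_k(\xi_k)\mid\Omega)\).

(d) Reveal the pairs as in (a), with \(c'=c\), and tilt the signs by
\(e^{\theta\varepsilon_iv_i}\). Lemma~\ref{lem:mean} applies with
\(\alpha=(1+\tanh\theta)/2\), and shows that the tilted conditional mean of
\(F-F'\) is at most \(\Delta\theta+q(1+\theta)\). Integrating in \(\theta\),
\begin{equation}
\log\E\big[e^{\theta(F-F')}\mid\text{pairs}\big]\le q\theta+(\Delta+q)\theta^2/2 .
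\end{equation}
This gives the first claim. By Chernoff's bound, the conditional probability of
\(F-F'>q+x\) is at most \(e^{-x^2/(2(\Delta+q))}\le(\Delta+q)/x^2\). The second
claim follows by averaging and symmetry.
\end{proof}

Equality holds in (a) for the sum of \(q-1\) fair bits, conditioned on being
\(0\) and \(q-1\) modulo \(q\).

\section{Limit laws in the critical range}
\label{sec:limit}

In this section \(n\to\infty\) along a sequence, \(r/\sqrt n\to A\in(0,\infty)\),
and \(j\) and the laws of the summands may depend on \(n\) in any way. Put
\begin{equation}
\label{eq:V}
\sigma=\frac{\sqrt n}{2},\qquad V=\frac{S_n-\E S_n}{r\sigma},
\end{equation}
so that \(r/\sigma\to2A\). By Lemma~\ref{lem:mean} and
Proposition~\ref{prop:conditioning}(c), \(\E[V^2\mid J=j]\) is bounded.

For \(s>0\) and real \(x\), let \(D_{s,x}\) take the values \(y\in x+\Z\) with
probabilities proportional to \(e^{-y^2/(2s^2)}\). We call \(D\) a
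\emph{lattice mixture of width \(s\)} if its law is a mixture over \(x\) of the
laws of \(D_{s,x}\).

\begin{proposition}
\label{prop:limits}
Up to translation, every weak limit of the laws of \(V\) given \(J=j\) is the law
of one of the following:
\begin{enumerate}[label=\textnormal{(\Roman*)}]
\item \(Y+\sqrt t\,Z\), where \(|Y|\le A\) and \(0\le t\le1\);
\item \(\beta D+\sqrt t\,Z\), where \(D\) is a lattice mixture of width \(s\),
\(0<\beta\le2A\), \(t\ge0\) and \(\beta^2s^2+t\le1\).
\end{enumerate}
\end{proposition}

\begin{proof}
We pass to subsequences freely. The plan is to condition first modulo a suitable
divisor \(q\) of \(r\), using Proposition~\ref{prop:conditioning}, and to treat
the rest of the conditioning by Fourier inversion.

\emph{Step 1: the choice of \(q\).}
Let \(X_i'\) be independent copies of the \(X_i\). For \(k\mid r\) put
\(Q_k=\sum_i\Prob(X_i\not\equiv X_i'\bmod k)\).
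For \(\eta>0\) let \(q=q(\eta)\) be a divisor of \(r\) maximizing
\(\eta rq-Q_q\), and put \(N=r/q\). Comparing \(q\) with \(1\) and with \(qk\),
\begin{equation}
\label{eq:Q}
Q_q\le\eta rq,\qquad Q_{qk}-Q_q\ge\eta rqk/2\quad(k\mid N,\ k\ge2).
\end{equation}
If \(q(\eta)\to\infty\) for every fixed \(\eta\), let \(\eta\to0\) so slowly that
\(\eta q\to\infty\). Otherwise we may assume that \(\eta\) and \(q\) are both
constant. In either case \(Q_q=o(n)\).

\emph{Step 2: Fourier estimates.}
Let \(\Omega=\{S_n\equiv j\bmod q\}\), and write \(\Prob_\Omega\) and
\(\E_\Omega\) for conditioning on \(\Omega\). For \(m\in\Z_N\) define
\begin{equation}
\begin{aligned}
\varphi(\tau,m)&=\E_\Omega\exp\big(\ii\tau V+2\pi\ii m(S_n-j)/r\big),\\
\cE(m)&=\sum_i\E\Big[\Big(1-\cos\frac{2\pi m(X_i-X_i')}{r}\Big)
\mathbf 1\{X_i\equiv X_i'\bmod q\}\Big].
\end{aligned}
\end{equation}
By orthogonality of characters,
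\begin{equation}
\label{eq:inversion}
\E[e^{\ii\tau V}\mid J=j]
=\frac{\sum_{m}\varphi(\tau,m)}{\sum_{m}\varphi(0,m)} .
\end{equation}

The function \(\sqrt{\cE}\) is even, and it is subadditive by Minkowski's
inequality. The average of \(\cE\) over the subgroup of order \(k\) is
\(Q_{qk}-Q_q\). In particular, by \eqref{eq:Q},
\begin{equation}
\label{eq:order}
\cE(m)\ge\eta rq/(2k)\qquad\text{if \(m\) has order \(k\ge2\).}
\end{equation}
We count the small values of \(\cE\) in the manner of \citet{halasz}.
Suppose that \(\Gamma=\{m:\cE(m)\le L\}\) generates a subgroup of order
\(k\ge2\). Every element of that subgroup is a sum of at most \(3k/|\Gamma|\)
elements of \(\Gamma\), because the translates of \(\Gamma\) by every third
partial sum of a shortest representation are disjoint.
Hence \(\eta rqk/2\le9Lk^2/|\Gamma|^2\). As \(r\ge qk\), this gives
\(L\ge\eta q^2|\Gamma|^2/18\). So if \(m_0=0,m_1,m_2,\ldots\) lists \(\Z_N\) in
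nondecreasing order of \(\cE\), then
\begin{equation}
\label{eq:count}
\cE(m_l)\ge\eta q^2l^2/18 .
\end{equation}

Let \(R_i=X_i\bmod q\). Given \(R=(R_1,\ldots,R_n)\), the expectation defining
\(\varphi(\tau,m)\) factorizes. The squared modulus of the \(i\)th factor is
\(1-\gamma_i(R_i)\), where
\begin{equation}
\gamma_i(a)=\E\Big[1-\cos\frac{(\tau/\sigma+2\pi m)(X_i-X_i')}{r}
\;\Big|\;X_i\equiv X_i'\equiv a\bmod q\Big]
\end{equation}
lies in \([0,1]\). The inequalities \(1-\cos(x+y)\ge(1-\cos y)/2-x^2/2\) and
\(\Prob(R_i=a)\ge\Prob(R_i=a)^2\) give
\(\sum_i\E\gamma_i(R_i)\ge\cE(m)/2-2\tau^2\).
Now use Proposition~\ref{prop:conditioning}(b) and the bound
\(e^{-x/2}\le1-x/3\) on \([0,1]\):
\begin{equation}
\label{eq:phi}
|\varphi(\tau,m)|\le\E_\Omega e^{-\sum_i\gamma_i(R_i)/2}
\le e^{q}\prod_i\E e^{-\gamma_i(R_i)/2}
\le e^{q+\tau^2-\cE(m)/6}.
\end{equation}

\emph{Step 3: limits of type (I).}
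Suppose that \(\eta q\to\infty\), or that \(\eta,q\) are constant and
\(\min_{m\ne0}\cE(m)\to\infty\). By \eqref{eq:count} and \eqref{eq:phi},
\(\sum_{m\ne0}|\varphi(\tau,m)|\to0\). By \eqref{eq:inversion}, \(V\) then has
the same limit under \(\Prob_\Omega\) as it has given \(J=j\).

Put \(V_0=\E[V\mid R]\). Given \(R\), the variable \(V-V_0\) is a sum of
independent centered terms bounded by \(1/\sigma\), with total variance
\(t(R)\le1\). Its conditional characteristic function is therefore
\(e^{-t(R)\tau^2/2}+o(1)\), uniformly in \(R\).
Both \(\sigma^2t(R)\) and \(\sigma V_0\) are additive statistics of \(R\).
By Lemma~\ref{lem:mean} and Proposition~\ref{prop:conditioning}(c), under
\(\Prob_\Omega\) the variance of \(t(R)\) tends to zero and \(V_0\) is tight.
We may thus assume that \(t(R)\) tends in probability to a constant \(t\) and that
\(V_0\) tends in law to some \(Y\). Then \(V\) tends in law to \(Y+\sqrt t\,Z\).

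The expected number of \(i\) for which \(R_i\) differs from its most likely value
is at most \(Q_q\). Under \(\Prob_\Omega\) it is at most \(Q_q+q\), by
Lemma~\ref{lem:mean}. So Proposition~\ref{prop:conditioning}(d) applies to
\(\sigma V_0\) with \(\E\Delta\le2(Q_q+q)=o(n)\). Taking \(x=\varepsilon\sigma\)
for arbitrary \(\varepsilon>0\), we see that two independent copies of \(Y\) differ
by at most \(2A\) almost surely. Hence \(Y\) lies in an interval of length \(2A\).

\emph{Step 4: the surviving characters.}
In the remaining case \(\eta,q\) are constant and \(\cE(m^*)=O(1)\) for some
\(m^*\ne0\). Below, \(c\) denotes positive constants. Let \(\langle x\rangle\) be
the representative of \(x\) modulo \(r\) in \((-r/2,r/2]\). For \(d\in q\Z_r\) put
\(\nu(d)=\sum_i\Prob(X_i-X_i'\equiv d\bmod r)\). Then
\begin{equation}
\label{eq:nu}
\sum_d\nu(d)\langle md\rangle^2\le r^2\cE(m)/8\qquad(m\in\Z_N).
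\end{equation}
By \eqref{eq:order}, \(m^*\) has order \(k\ge cr\). The elements \(d\) with
\(\langle m^*d\rangle\ne0\) have total \(\nu\)-mass \(Q_{qk}-Q_q\ge cr^2\).
By \eqref{eq:nu}, at least half of this mass lies on elements with
\(|\langle m^*d\rangle|\le L_0\), for some constant \(L_0\). There are at most
\(2L_0N/k=O(1)\) such elements. We can therefore fix \(d\) with
\begin{equation}
\label{eq:popular}
\nu(d)\ge cr^2,\qquad 0<|\langle m^*d\rangle|\le L_0 .
\end{equation}
This has two consequences for any \(m\) with \(\cE(m)=O(1)\).
First, \(\langle md\rangle=O(1)\), by \eqref{eq:nu}.
Second, if \(\langle md\rangle=0\) and \(n\) is large, then \(m=0\).
Indeed, \(d\) has order at least \(r/L_0\), so the kernel of \(m\mapsto md\) has
at most \(L_0\) elements, and \eqref{eq:order} applies.

By a diagonal argument, assume that for every integer \(z\) the quantity
\(\min\{\cE(m):md\equiv z\bmod r\}\) converges in \([0,\infty]\), an empty minimum
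being \(\infty\). The integers with a finite limit form a subgroup of \(\Z\), by
subadditivity, and it is nonzero by \eqref{eq:popular}. Let \(z_0\) generate it,
and let \(\mu\in\Z_N\) attain the minimum for \(z_0\).
If \(\cE(m)\le L\) and \(n\) is large, the first consequence gives
\(\langle md\rangle=lz_0\), with \(|l|\) bounded in terms of \(L\). The second,
applied to \(m-l\mu\), then gives \(m=l\mu\). Moreover, any two fixed multiples of
\(\mu\) are distinct for large \(n\). In view of \eqref{eq:count} and
\eqref{eq:phi},
\begin{equation}
\label{eq:survive}
\lim_{L\to\infty}\limsup_{n\to\infty}
\Big|\sum_{m\in\Z_N}\varphi(\tau,m)-\sum_{|l|\le L}\varphi(\tau,l\mu)\Big|=0 .
\end{equation}

\emph{Step 5: limits of type (II).}
Regard \(\mu\) as an integer. We need the joint limit, under \(\Prob_\Omega\), of
\(V\) and \(T=\mu(S_n-j)/r\bmod1\).
Let \(\kappa(x)=\langle\mu x\rangle^2\) if \(q\mid x\), and \(\kappa(x)=r\)
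otherwise. Choose \(x_i\) in the support of \(X_i\) with
\(\E\kappa(X_i-x_i)\le\E\kappa(X_i-X_i')\). By \eqref{eq:Q} and \eqref{eq:nu},
\begin{equation}
\label{eq:kappa}
\sum_i\E\kappa(X_i-x_i)\le r^2\cE(\mu)/8+rQ_q=O(r^2).
\end{equation}
Call \(X_i\) \emph{regular} if \(\kappa(X_i-x_i)<r\). In that case
\(X_i\equiv x_i\bmod q\), and \(W_i=\langle\mu(X_i-x_i)\rangle\) satisfies
\(|W_i|<\sqrt r\). Let \(\xi_i\) be a fixed symbol if \(X_i\) is regular, and
\(\xi_i=X_i\) otherwise. Then \(\Omega\) is a congruence modulo \(q\) for
\(\xi=(\xi_1,\ldots,\xi_n)\).
By \eqref{eq:kappa} and Lemma~\ref{lem:mean}, the expected number of irregular
summands is \(O(r)\) under both \(\Prob\) and \(\Prob_\Omega\).
Lemma~\ref{lem:mean} and Proposition~\ref{prop:conditioning}(c) now show that
every additive statistic \(F\) of \(\xi\) satisfies
\begin{equation}
\label{eq:labels}
\E_\Omega(F-\E F)^2=O(r).
\end{equation}

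Put \(V_1=V-\E[V\mid\xi]\) and \(T_1=\sum_i(W_i-\E[W_i\mid\xi_i])/r\).
Then \(T=T_1+T_2\bmod1\), where \(T_2\in[0,1)\) is a function of \(\xi\).
By \eqref{eq:labels} with \(F=\sigma\E[V\mid\xi]\), we have \(V-V_1\to0\) in
probability. Given \(\xi\), the pair \((V_1,T_1)\) is a sum of independent,
centered, uniformly small vectors, one for each regular summand. Each vector
contributes \(O(1/r)\) to every entry of the conditional covariance matrix.
The unconditional means of these entries are bounded, by \eqref{eq:kappa}.
So by \eqref{eq:labels} we may assume that, in \(\Prob_\Omega\)-probability,
\begin{equation}
\Var(V_1\mid\xi)\to v\le1,\quad
\Cov(V_1,T_1\mid\xi)\to b,\quad
\Var(T_1\mid\xi)\to s^2,
\end{equation}
where \(v,b,s^2\) are the limits of the unconditional means.

Two regular values of \(X_i\) whose difference is \(d\) modulo \(r\) give
different integers \(W_i\). Hence
\(\E\Var(T_1\mid\xi)\ge(\nu(d)-O(r))/(2r^2)\), and \(s>0\).
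Next, for an integer-valued \(W\) and a \([0,1]\)-valued \(U\),
\begin{equation}
|\Cov(U,W)|\le\tfrac12\E|W-W'|\le\tfrac12\E(W-W')^2=\Var W,
\end{equation}
where \(W'\) is an independent copy of \(W\). Applying this to \(X_i/r\) and
\(W_i\), given \(\xi_i\), we get \(|b|\le2As^2\).
Put \(\beta=b/s^2\) and \(t=v-\beta^2s^2\ge0\).

Assume that \(T_2\) converges in law to some \(\Theta\). By the central limit
theorem, applied given \(\xi\), the triple \((V,T_1,T_2)\) converges in law to
\((\beta G+\sqrt t\,Z,\,G,\,\Theta)\), where \(G\) is centered normal with
variance \(s^2\) and \(G,Z,\Theta\) are independent.
Now \eqref{eq:survive} and Poisson summation give
\begin{equation}
\begin{aligned}
\sum_m\varphi(\tau,m)&\to
e^{-t\tau^2/2}\sum_{l\in\Z}\E e^{\ii\tau\beta G+2\pi\ii l(G+\Theta)}\\
&=e^{-t\tau^2/2}\;\E\sum_{y\in\Z-\Theta}e^{\ii\tau\beta y}\,
\frac{e^{-y^2/(2s^2)}}{s\sqrt{2\pi}} .
\end{aligned}
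\end{equation}
The limit is positive at \(\tau=0\). By \eqref{eq:inversion}, the law of \(V\)
given \(J=j\) converges to that of \(\beta D+\sqrt t\,Z\) for a lattice mixture
\(D\) of width \(s\). This is of type (I) if \(\beta=0\), and of type (II)
otherwise, since \(-D\) is also a lattice mixture.
\end{proof}

A limit of type (I) has entropy at most \(\frac12\log(2\pi e)+C(A)\), by the
definition of \(C\). Lattice mixtures are unbounded, so type (II) needs an
argument.

\begin{proposition}
\label{prop:lattice}
If \(D\) is a lattice mixture of width \(s\) and \(t\ge0\), then
\begin{equation}
\label{eq:lattice}
h(D+\sqrt t\,Z)\le\tfrac12\log\big(2\pi e\,\cN(s^2+t)\big).
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that \(s^2\ge1/11\). Put \(\omega=e^{-2\pi^2s^2}<1/6\) and
\begin{equation}
\vartheta(x)=\sum_{y\in x+\Z}\frac{e^{-y^2/(2s^2)}}{s\sqrt{2\pi}}
=1+2\sum_{l\ge1}\omega^{l^2}\cos2\pi lx .
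\end{equation}
Then \(\E D_{s,x}^2-s^2=s^4\vartheta''(x)/\vartheta(x)\).
In the Fourier series of both \(\vartheta\) and \(\vartheta''\), the terms
\(l=1,2\) add up to a monotone function of \(\cos2\pi x\), because
\(16\omega^3<1\). The later coefficients add up to less, in absolute value, than
the coefficient with \(l=2\). Evaluating at \(\cos2\pi x=-1\), we obtain
\(\vartheta\ge1-2\omega\) and \(\vartheta''\le8\pi^2\omega\). Thus
\begin{equation}
\E D_{s,x}^2-s^2\le\frac{8\pi^2s^4}{e^{2\pi^2s^2}-2}<0.163,
\end{equation}
since \(z^2/(e^z-2)\) decreases for \(z>\log2\), so that the worst case is
\(s^2=1/11\). On the other hand, \eqref{eq:epi} and \eqref{eq:N-bounds} give
\begin{equation}
\cN(s^2+t)-(s^2+t)\ge\cN(\tfrac1{11})-\tfrac1{11}
\ge\frac{4^{\,1-\exp(-11/8)}-1}{11}>0.165 .
\end{equation}
So \(\Var(D+\sqrt t\,Z)\le\cN(s^2+t)\), which implies \eqref{eq:lattice}.

Now suppose that \(s^2<1/11\). Put \(a=s^2/2\) and \(u=t+a\). Let \(f\) be the
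symmetric optimal output density in \eqref{eq:N} for noise variance \(u\), and
define
\begin{equation}
\psi(y)=\E[-\log f(y+\sqrt u\,Z)]-\tfrac12\log\big(2\pi e\,\cN(u)\big).
\end{equation}
Adding noise increases entropy, so Gibbs' inequality gives
\begin{equation}
\label{eq:gibbs}
h(D+\sqrt t\,Z)\le h(D+\sqrt u\,Z)
\le\tfrac12\log\big(2\pi e\,\cN(u)\big)+\E\psi(D).
\end{equation}
The function \(\psi\) is even, and \(\psi\le0\) on \([-\frac12,\frac12]\) by
Theorem~\ref{thm:smith}. Since \(f\) is a Gaussian mixture,
\(\log f(y)+y^2/(2u)\) is convex, and so \(\psi(y)-y^2/(2u)\) is concave. Hence
\begin{equation}
\label{eq:psi}
\psi(\tfrac12-\delta)+\psi(\tfrac12+\delta)\le\frac{\delta^2}{u},\qquad
\psi(y)\le\frac{y^2-1/4}{2u}\quad(|y|\ge\tfrac12).
\end{equation}

We claim that \(2us^{-4}\,\E\psi(D_{s,x})\le1.07\) for every \(x\).
By symmetry and periodicity take \(0\le x\le\frac12\). Put \(\delta=\frac12-x\)
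and \(z=\delta/s^2\). The point \(x-1\) has probability at most \(1/(1+e^z)\),
the point \(x\) is at least as likely, and \(\psi(x)\le0\). By the first
inequality in \eqref{eq:psi}, these two points contribute at most
\(2z^2/(1+e^z)\) to \(2us^{-4}\,\E\psi(D_{s,x})\).
Every other point \(y\) has \(y^2-x^2\ge1\), and contributes at most
\begin{equation}
(y^2-\tfrac14)\,s^{-4}e^{-(y^2-x^2)/(2s^2)}
\le121\,(y^2-\tfrac14)\,e^{-11(y^2-x^2)/2}.
\end{equation}
For \(y=x\pm k\) with \(k\ge2\) we have \(y^2-\frac14\le y^2-x^2\) and
\(y^2-x^2\ge k(k-1)\), so these points contribute less than \(0.01\) in total.
Therefore
\begin{equation}
2us^{-4}\,\E\psi(D_{s,x})\le\frac{2z^2}{1+e^z}
+121(x+\tfrac12)(x+\tfrac32)e^{-11(x+1/2)}+0.01 .
\end{equation}
The first term is always below \(0.97\), its maximum being at \(z\approx2.218\).
The second decreases in \(x\). If \(x\ge\frac16\), the second term is below
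\(0.09\). If \(x\le\frac16\), then \(z\ge\frac{11}3\), so the first term is below
\(0.68\), while the second is below \(0.38\). This proves the claim.

Finally, since \(u\ge a\) and \(a<1/22\), \eqref{eq:N-bounds} gives
\begin{equation}
\cN(u)+\frac a2\le\frac ua\Big(\big(\sqrt a+1/\sqrt{2\pi e}\big)^2+\frac a2\Big)
\le0.23\,\frac ua .
\end{equation}
Using \eqref{eq:epi} and \(\log(1+y)\ge2y/(2+y)\), we conclude that
\begin{equation}
\log\frac{\cN(s^2+t)}{\cN(u)}\ge\frac{a}{\cN(u)+a/2}
\ge\frac{s^4}{0.92\,u}>\frac{1.07\,s^4}{u}\ge2\,\E\psi(D).
\end{equation}
Together with \eqref{eq:gibbs}, this proves \eqref{eq:lattice}.
\end{proof}

\begin{corollary}
\label{cor:limits}
Every weak limit of the laws of \(V\) given \(J=j\) has differential entropy at
most \(\frac12\log(2\pi e)+C(A)\).
\end{corollary}

\begin{proof}
Only type (II) remains. By scaling, Proposition~\ref{prop:lattice} and the
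monotonicity of \(\cN\),
\begin{equation}
h(\beta D+\sqrt t\,Z)\le\tfrac12\log\big(2\pi e\,\beta^2\cN(\beta^{-2})\big)
=\tfrac12\log(2\pi e)+C(\beta/2),
\end{equation}
and \(\beta/2\le A\).
\end{proof}

\section{The maximum entropy theorem}
\label{sec:main}

\begin{theorem}
\label{thm:main}
As \(n\to\infty\), uniformly in \(r\ge2\) and \(0\le j<r\),
\begin{equation}
\label{eq:main}
M_j(n,r)=H(B_n)+C\bigg(\frac{\min\{r,n\}}{\sqrt n}\bigg)+o(1).
\end{equation}
In particular, \(M_j(n,r)-H(B_n)\to0\) if and only if \(r=o(\sqrt n)\), and
\(M_j(n,r)=\log\min\{r,n\}+o(1)\) if \(r/\sqrt n\to\infty\).
\end{theorem}

\begin{proof}
Put \(\rho=\min\{r,n\}\). It is enough to prove \eqref{eq:main} along sequences
of triples \((n,r,j)\) with \(n\to\infty\) and \(\rho/\sqrt n\to A\in[0,\infty]\).
If \(A<\infty\), then \(\rho=r\) for large \(n\).

\emph{The case \(A=0\).}
By Proposition~\ref{prop:conditioning}(c) and \eqref{eq:variance-entropy}, for
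all \(n,r,j\),
\begin{equation}
\label{eq:upper-small}
M_j(n,r)\le\tfrac12\log\Big(\frac{\pi e}{2}\big(n+4(r-1)^2+\tfrac13\big)\Big).
\end{equation}
Proposition~\ref{prop:construction} gives \(M_j(n,r)\ge H(B_{n-1})\). Both bounds
are \(H(B_n)+o(1)\), by \eqref{eq:binomial}.

\emph{The case \(0<A<\infty\).}
Let \(Y\) attain the maximum in \eqref{eq:C}, and apply
Proposition~\ref{prop:construction} to \(Y_n=\lfloor(r-1)(Y+A)/(2A)\rfloor\):
\begin{equation}
M_j(n,r)\ge H(Y_n+B_{n-r})=H(B_{n-r})+I(Y_n;Y_n+B_{n-r}).
\end{equation}
The first term is \(H(B_n)+o(1)\). After translation and division by \(\sigma\),
the pair \((Y_n,Y_n+B_{n-r})\) converges in law to \((Y,Y+Z)\). By lower
semicontinuity, the second term is at least \(C(A)-o(1)\).

For the upper bound choose summands with \(H(K\mid J=j)\ge M_j(n,r)-1/n\).
Given \(J=j\), the variable \(V\) of \eqref{eq:V} is a translate of \(K/\sigma\).
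So, for an independent \(U\) uniform on \([0,1]\),
\begin{equation}
H(K\mid J=j)=\log\sigma+h(V+U/\sigma\mid J=j).
\end{equation}
The conditional second moments of \(V\) are bounded. By tightness, upper
semicontinuity and Corollary~\ref{cor:limits}, the right-hand side is at most
\(\frac12\log(2\pi e\sigma^2)+C(A)+o(1)\), which is \(H(B_n)+C(A)+o(1)\).

\emph{The case \(A=\infty\).}
By Corollary~\ref{cor:N} and \eqref{eq:binomial}, the right-hand side of
\eqref{eq:main} is \(\log\rho+o(1)\). Proposition~\ref{prop:construction} with
\(Y\) uniform gives \(M_j(n,r)\ge\log\rho\). If \(r\ge n\), the trivial bound
\(M_j(n,r)\le\log(n+1)\) completes the proof.

Let \(r<n\), put \(\theta=1/\sqrt n\), and condition throughout on \(J=j\).
By Proposition~\ref{prop:conditioning}(d), for every real \(a\),
\begin{equation}
\E e^{\theta(a-K)}\cdot\E e^{\theta(K-a-r)}\le e .
\end{equation}
Choose \(a\) so that the two factors are equal. The distance \(\delta(K)\) from
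\(K\) to \([a,a+r]\) then has mean at most \(2\sqrt e/\theta\le4\sqrt n\).
For \(L>0\) we have \(\sum_{k\in\Z}e^{-\delta(k)/L}\le r+1+2L\), so Gibbs'
inequality gives
\begin{equation}
H(K\mid J=j)\le\log(r+1+2L)+4\sqrt n/L .
\end{equation}
With \(L=(r\sqrt n)^{1/2}\) this is \(\log r+o(1)\).
\end{proof}

For small alphabets the excess over \(H(B_n)\) is hidden in the error term of
\eqref{eq:main}. The next result determines its order when
\(3\le r=o(\sqrt n)\).

\begin{theorem}
\label{thm:small}
For \(2\le r\le\sqrt n\) and \(0\le j<r\), with absolute implied constants,
\begin{equation}
\label{eq:small}
\begin{aligned}
M_j(n,r)-H(B_n)&\ge\frac{r^2-3r+1}{2n}-O\Big(\frac{r^4}{n^2}\Big),\\
M_j(n,r)-H(B_n)&\le\frac{4(r-1)^2+1/3}{2n}+O\Big(\frac1{n^2}\Big).
\end{aligned}
\end{equation}
In particular, for every fixed \(r\ge3\) and all large \(n\), we have
\(M_j(n,r)>H(B_n)\) for all \(j\).
\end{theorem}

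\begin{proof}
The upper bound follows from \eqref{eq:upper-small} and \eqref{eq:binomial}.
For the lower bound, use Proposition~\ref{prop:construction} with \(\rho=r\) and
\(Y=(r-1)(1+\varepsilon)/2\), where \(\varepsilon\) is a fair sign.
Put \(W=Y+B_{n-r}\). By Pinsker's inequality and the Cauchy--Schwarz inequality,
\begin{equation}
I(\varepsilon;W)\ge\tfrac12\E\big[\E[\varepsilon\mid W]^2\big]
\ge\frac{\Cov(\varepsilon,W)^2}{2\Var W}
=\frac{(r-1)^2}{2\big((r-1)^2+n-r\big)} .
\end{equation}
It remains to note that \(H(W)=H(B_{n-r})+I(\varepsilon;W)\), and that
\(H(B_{n-r})=H(B_n)-r/(2n)+O(r^2/n^2)\) by \eqref{eq:binomial}.
\end{proof}

\section{On the unconditioned problem}
\label{sec:remarks}

Suppose that each \(H(K\mid J=j)\) is bounded separately, by a number depending
only on \(n,r,j\), and that the law of \(J\) is then optimized. The best
conclusion that can be reached in this way is
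\begin{equation}
\label{eq:method}
H(S_n)\le\log\sum_{j=0}^{r-1}e^{M_j(n,r)} .
\end{equation}
For \(r=2\) this is the sharp bound of \citet{kovacevic2}.
For fixed \(r\ge3\) and large \(n\), Theorem~\ref{thm:small} shows that it exceeds
\(\log r+H(B_n)\), and hence the conjectured maximum
\(\log\big(e^{H(B_n)}+(r-1)e^{H(B_{n-1})}\big)\). So no substitute for
ultra-log-concavity can make this argument prove the conjecture.

The loss in \eqref{eq:method} can be computed. As a function of any one summand,
\(K\) takes at most two consecutive values, so the Efron--Stein inequality gives
\(\Var K\le n/4\). By \eqref{eq:variance-entropy},
\(H(S_n)\le\log r+H(B_n)+O(1/n)\). The value \(\log r+H(B_{n-1})\) is attained
when one summand is uniform on \(\{0,\ldots,r-1\}\) and the others are uniform on
\(\{0,r\}\). By Theorem~\ref{thm:main}, the right-hand side of \eqref{eq:method}
therefore exceeds the true maximum of \(H(S_n)\) by
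\(C(\min\{r,n\}/\sqrt n)+o(1)\).

Two questions remain. First, our construction raises the entropy of one class
without regard to the others, so it does not rule out the averaged inequality
\begin{equation}
H(K\mid J)\le\Prob(J=0)H(B_n)+\Prob(J\ne0)H(B_{n-1}),
\end{equation}
which would still imply the conjecture. Second, for fixed \(r\ge3\) the two
bounds in \eqref{eq:small} differ by a constant factor. The lower one agrees with
\eqref{eq:known} when \(r=2\) and \(j=1\), and we do not know whether it is the
true asymptotic value for \(r\ge3\).

\end{document}
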